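# Near-Optimal Safe Linear Bandits Under Adaptively Chosen Star-Shaped Constraints With Private Gaussian Feedback

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A safe linear bandit must keep an unknown $n$-dimensional response inside a constraint set that may be non-convex and may react to the learner's earlier actions. We determine the minimax regret of this problem, up to logarithmic factors, for every uniformly bounded family of closed star-shaped constraint sets containing a common ball about the origin. We assume Gaussian noise of known covariance, action sets made of finitely many segments, a sufficiently large parameter bound, and an environment that sees the actions but not the noisy measurements. The regret is then that of the hardest *fixed* set in the family. The main tool is a general theorem: with private Gaussian measurements, every fixed-design test, linear or not, can be used in an adaptive experiment at the price of a polylogarithmic, dimension-free increase in the noise level. We also show that exposing the measurements can multiply the regret by $\tilde\Omega(\sqrt{n+d})$, and that the optimal regret cannot in general be reached in polynomial time unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

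**INDEX TERMS** Adaptive data analysis, reverse hypercontractivity, safe bandit, stochastic linear bandit.

## I. INTRODUCTION

In a safe linear bandit, a learner picks actions $x_t\in\mathbb R^d$ to earn a linear reward while keeping an unknown response $Ax_t\in\mathbb R^n$ inside a given set. Hutchinson, Zibaie, Pedarsani and Alizadeh [1] allowed this set $\mathcal G_t$ to be non-convex and to change every round. In their main example, the actions are electricity prices, the response is demand, and $\mathcal G_t$ describes the limits of the grid. Their algorithms put a box around a least-squares estimate of $Ax$ and check that the box fits in $\mathcal G_t$. They remark that little more can be certified without further assumptions or better confidence bounds.

If the actions and the constraint were fixed in advance, much more could be certified. Take the unit ball and $N$ observations of one action. The box needs a safety margin of order at least $\sqrt{n/N}$, while an unbiased estimate of the squared norm needs only $1/\sqrt N+\sqrt n/N$. Each set has its own best test, which is usually non-linear. The guarantees of these tests do not carry over to a bandit, because past noise affects the actions, and the actions affect future constraints.

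We show that all of these tests can be recovered when the noise is Gaussian with known covariance and the measurements are kept private. Our results are as follows.

1. **Adaptive inference (Theorem 1).** One can estimate the acceptance probability of *any* adaptively chosen test on a fresh replicate of an adaptive experiment, with the noise increased by a polylogarithmic factor. In particular, $\mathrm{polylog}(m)$ samples answer $m$ arbitrary adaptive statistical queries about $\mathcal N(\mu,I)$ to constant accuracy, in any dimension.
2. **Minimax regret (Theorems 2 and 3).** For action sets made of finitely many segments, one algorithm has regret $\tilde{\mathcal O}(\mathcal C_T+\sqrt{dT})$ for every family of closed star-shaped sets containing a given ball about the origin. Here $\mathcal C_T$ is defined by a non-adaptive testing problem. For bounded families and a large enough parameter bound, a single fixed constraint gives a matching lower bound. Table 1 lists examples.
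3. **Limits (Theorems 4 and 5).** The upper bound fails by a factor $\tilde\Omega(\sqrt{n+d})$ if the environment sees the measurements. Our algorithm is not computationally efficient, and no algorithm with its guarantee is, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

### A. RELATED WORK

#### 1) BANDITS WITH ROUND-WISE CONSTRAINTS

Linear constraints are studied in [2], [3], [4], [5], convex constraint sets in [6], and the effect of the geometry of a fixed set in [7]. The closest work is [1]. It proves $\tilde{\mathcal O}(d\sqrt T/\bar r)$ regret when each $\mathcal G_t$ is a union of convex sets containing $\bar r\mathbb B_\infty$. Our condition on the constraint sets is weaker, while our conditions on the noise, the action sets and the environment are stronger. We borrow the scaling of actions from [6] and the enlarged exploration bonus from [3], [4].

#### 2) CONFIDENCE BOUNDS UNDER ADAPTIVE DESIGNS

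Self-normalized bounds [8] are about $\sqrt d$ times wider than fixed-design bounds, and this is unavoidable for least squares under arbitrary adaptive designs [9]. Sample-splitting algorithms avoid the loss for finite action sets chosen in advance [10], [11]. For arbitrary adaptive sets of $2\le K\le d$ actions and no constraints, Jin [12] obtains the rate $\tilde\Theta(K^{1/4}\sqrt{dT})$. These works concern linear functionals, whereas a general constraint calls for a general test.

#### 3) ADAPTIVE DATA ANALYSIS

For an arbitrary distribution, $\tilde{\mathcal O}(\sqrt m/\alpha^2)$ samples answer $m$ adaptive queries to accuracy $\alpha$ [13], [14], and $\tilde\Omega(\sqrt m/\alpha)$ are necessary in high dimension [15], [16]. The dependence on $\alpha$ is studied further in [17], [18]. Logarithmic dependence on $m$ is possible at a price polynomial in the dimension [14], [19], or for distributions that are dense with respect to a known prior [20]. To our knowledge, no dimension-free polylogarithmic bound was known for arbitrary queries about a Gaussian with unknown mean and known covariance.

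Our estimator uses multiplicative updates of a synthetic distribution [19], holdout checks and description-length arguments [21], and the splitting of a Gaussian observation into independent copies [22]. The step that handles arbitrary queries is an application of Borell's reverse hypercontractive inequality [23].

### B. PAPER ORGANIZATION

Sections II and III give the model, and Section IV defines the complexity measure. Section V proves the inference theorem, and Section VI applies it to safe bandits. Section VII contains the lower bounds.

### C. NOTATION

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_V=\sqrt{x^\top Vx}$. The unit Euclidean and sup-norm balls are $\mathbb B$ and $\mathbb B_\infty$. The symbols $Z,Z'$ denote independent standard Gaussian vectors, and $Pf=\int f\,dP$. The notation $\tilde{\mathcal O}$ hides powers of logarithms.

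## II. PROBLEM SETUP

Let $T\ge\max(2,d)$. In round $t\in[T]$, the environment announces an action set $\mathcal X_t\subseteq\mathbb R^d$ and a constraint set $\mathcal G_t\subseteq\mathbb R^n$. The learner plays $x_t\in\mathcal X_t$ and measures

$$Y_t=\Theta x_t+\xi_t\in\mathbb R^{n+1},\qquad \Theta=\begin{bmatrix}\theta^\top\\ A\end{bmatrix},$$

where $\Theta$ is unknown. An action $x$ is *safe* in round $t$ if $Ax\in\mathcal G_t$. With $x_t^\star$ a safe action in $\mathcal X_t$ that maximizes $\theta^\top x$, the regret is

$$R_T=\sum_{t=1}^T\theta^\top(x_t^\star-x_t).$$

A learner *guarantees regret $R$* against a class of environments if, for each admissible $\Theta$ and each environment in the class, with probability at least $0.99$ all its actions are safe and $R_T\le R$.

## III. ASSUMPTIONS

The action sets are the finite star-convex sets of [1, Sec. VI-D].

*Assumption 1 (Actions and Parameters):* We have $\mathcal X_t=\{0\}\cup\{\gamma u:\gamma\in[0,1],\,u\in\mathcal U_t\}$ with $|\mathcal U_t|\le K$. Each $u\in\mathcal U_t$ satisfies $0<\|u\|\le1$ and $|\theta^\top u|\le1$. Also, $\|\Theta\|\le S$ for a known $S\ge1$.

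*Assumption 2 (Star-Shaped Constraints):* Each $\mathcal G_t$ belongs to a family $\mathfrak G$. Every $\mathcal G\in\mathfrak G$ is closed, satisfies $\gamma\mathcal G\subseteq\mathcal G$ for $\gamma\in[0,1]$, and contains $r\mathbb B$ for a known $r>0$.

*Assumption 3 (Gaussian Noise):* The $\xi_t$ are independent $\mathcal N(0,I)$ vectors.

Any other known nonsingular covariance of the constraint noise reduces to this case by a linear change of coordinates.

*Assumption 4 (Private Measurements):* The pair $(\mathcal X_t,\mathcal G_t)$ is an arbitrary function of $\Theta$ and $x_1,\dots,x_{t-1}$.

The environment may therefore know both the true parameters and the learner's algorithm. Randomized environments are covered by conditioning on their seed. In the pricing example, the constraints may react to published prices, but not directly to the noise in the meter readings.

## IV. PRELIMINARIES

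### A. CERTIFICATION MARGIN

The next definition measures how far inside a set a point must be for one noisy observation to certify it.

*Definition 1 (Margin):* Let $s>0$ and $\epsilon\in[0,1)$. An *$(s,\epsilon)$-test* for $\mathcal G$ is a Borel function $\psi:\mathbb R^n\to[0,1]$ such that

$$\mathbb E\psi(\mu+sZ)\ge\tfrac34\ \text{ for }\mu\in(1-\epsilon)\mathcal G,\qquad \mathbb E\psi(\mu+sZ)\le\tfrac14\ \text{ for }\mu\in2\mathcal G\setminus\mathcal G.$$

Let $\Delta_{\mathcal G}(s)$ be the infimum of the $\epsilon$ for which such a test exists, or $1$ if none exists. Put $\Delta_{\mathcal G}(0)=0$, $\Delta(s)=\sup_{\mathcal G\in\mathfrak G}\Delta_{\mathcal G}(s)$, and

$$\mathcal C_T=\max_{N\in\mathbb N,\ 1\le N\le T/d}\ dN\,\Delta(N^{-1/2}).$$

This is a separation rate in the sense of minimax testing [25], and involves no adaptivity. The function $\Delta_{\mathcal G}$ is nondecreasing, since a test can add noise to its input. By star-shapedness, a test exists for every $\epsilon\in(\Delta_{\mathcal G}(s),1)$.

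**TABLE 1.** Examples, proved in the Appendix. Logarithms are omitted, and $S$ and $\rho$ are treated as constants. The last column holds under the weaker noise and environment assumptions of [1].

| Family $\mathfrak G$ | Bound on $\Delta(s)$ | Theorem 2 | Bound in [1] |
|---|---|---|---|
| Unions of convex sets containing $\bar r\mathbb B_\infty$, $\bar r\le1$ | $s/\bar r$ | $\sqrt{dT}/\bar r$ | $d\sqrt T/\bar r$ |
| Half-spaces $c^\top z\le1$ with $c$ a unit vector | $s$ | $\sqrt{dT}$ | $d\sqrt{nT}$ |
| Subsets of $\rho\mathbb B$ defined by $z^\top M_iz\le1$, $i\in[m]$, with $M_i$ of norm at most 1 and possibly indefinite | $s+\sqrt n\,s^2$ | $\sqrt{dT}+d\sqrt n$ | $d\sqrt{nT}$ |

### B. TWO KNOWN INEQUALITIES

*Lemma 1 (Reverse Hypercontractivity [23], [24]):* For every bounded Borel $g$ and every $\kappa>0$, in any dimension,

$$\mathbb E_Z\Big[\big(\mathbb E_{Z'}e^{g(Z+\sqrt\kappa Z')}\big)^{-\kappa}\Big]\le\exp\big(-\kappa\,\mathbb E g(\sqrt{1+\kappa}\,Z)\big).$$

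Borell's inequality for the Gaussian noise operator states that $\|U_\varrho f\|_{q'}\ge\|f\|_q$ when $f>0$, $q'<q<1$ and $\varrho^2\le(1-q)/(1-q')$. Lemma 1 is the case $q=0$, $q'=-\kappa$.

*Lemma 2 (Elliptic Potential, Lemma 11 in [8]):* Let $V_t=S^{-2}I+\sum_{s<t}x_sx_s^\top$ with $\|x_s\|\le1$. Then

$$\sum_{t=1}^T\min\big(1,\|x_t\|_{V_t^{-1}}^2\big)\le\Lambda:=2d\log(1+TS^2/d).$$

## V. FIXED-DESIGN INFERENCE IN ADAPTIVE EXPERIMENTS

This section does not use linearity. An estimator and an analyst interact for $T\ge2$ rounds, each with four steps.

1. The analyst submits a list $\Phi_t$ of at most $k$ Borel *queries* $\phi:(\mathbb R^p)^{t-1}\to[0,1]$. The list is a function of the earlier messages $\omega_1,\dots,\omega_{t-1}$.
2. The estimator computes a value $v_t(\phi)$ for each query.
3. A message $\omega_t\in[k]$ is published. It is a function of these values and the earlier messages.
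4. The estimator observes $Y_t=\mu_t+\xi_t$. The mean $\mu_t\in\mathbb R^p$ is a function of $\omega_1,\dots,\omega_t$, and the $\xi_t$ are independent $\mathcal N(0,I)$.

The functions in steps 1, 3 and 4 are arbitrary, and the estimator need not know them. Given $\alpha,\delta\in(0,1)$, set

$$J=\lceil\log_2T\rceil+1,\quad L=\log\frac{2^{J+3}Tk}{\delta},\quad a=\frac\alpha J,\quad\kappa=\frac{9L}{a^2},\quad\beta^2=(1+\kappa)J.\tag{1}$$

Let $P=\mathcal N((\mu_1,\dots,\mu_T),\beta^2I)$. This is the law of a fresh replicate of the experiment, with the realized means held fixed and noise level $\beta$. We regard each query as a function on $(\mathbb R^p)^T$ that ignores the later coordinates.

The estimator splits each observation into $J$ copies. It draws independent $G_1,\dots,G_J\sim\mathcal N(0,JI)$ with average $\bar G$ and sets $Y_{t,j}=Y_t+G_j-\bar G$. Computing covariances shows that the errors $\xi_{t,j}=Y_{t,j}-\mu_t$ are independent $\mathcal N(0,JI)$. Copy $j$ carries a function $g_j$, and we define

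$$Q_j=\mathcal N\big((Y_{1,j},\dots,Y_{T,j}),\kappa JI\big),\qquad E_j(\phi)=\frac{Q_j(\phi e^{g_j})}{Q_j(e^{g_j})}.$$

In round $t$, both $\phi$ and $g_j$ depend only on the first $t-1$ coordinates, so $E_j(\phi)$ uses only past data. Algorithm 1 adjusts the $g_j$ until neighboring copies agree. We call the pair $(j,j+1)$ *edge $j$*.

> **Algorithm 1: Replicate estimator.** Initially, all $g_j=0$ and $W=0$. In round $t$:
>
> 1. While $W<2^{J-1}$ and some $(j,\phi,\varsigma)\in[J-1]\times\Phi_t\times\{\pm1\}$ has $\varsigma\,(E_{j+1}(\phi)-E_j(\phi))>a$, take the first such triple in a fixed order and update
> $$g_j\leftarrow g_j+2a\varsigma\phi,\qquad g_{j+1}\leftarrow g_{j+1}-a\varsigma\phi,\qquad W\leftarrow W+2^j.$$
> 2. Return $v_t(\phi)=E_1(\phi)$ for each $\phi\in\Phi_t$.
> 3. When $Y_t$ arrives, split it into $Y_{t,1},\dots,Y_{t,J}$.

*Theorem 1:* In the protocol above, with probability at least $1-\delta$, Algorithm 1 satisfies

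$$|v_t(\phi)-P\phi|\le\alpha\qquad\text{for all }t\in[T],\ \phi\in\Phi_t.$$

The noise level satisfies $\beta^2=\mathcal O(\alpha^{-2}\log^3T\,\log(Tk/\delta))$, independently of $p$.

The idea is that the analyst learns about a copy only through updates on the two adjacent edges. Lemma 1 shows that this information can provoke only a smaller number of further updates, whatever the queries are. As a result, the updates never reach the last copy.

Let $N_j$ be the total number of updates on edge $j$, and put $N_0=T$ and $N_J=0$. The *record* of copy $i$ lists the updates on edges $i-1$ and $i$, where these edges exist. Each entry gives the update's position among all updates, its round, its edge, the index of its query and its sign. The record of copy 1 also contains the $T$ messages.

*Lemma 3:* Fix $i$ and the errors $\xi_{t,j}$ for all $t$ and all $j\ne i$. Then the record of copy $i$ determines all messages, means, queries and updates.

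*Proof:* Take two values of the errors of copy $i$ that give the same record, and suppose the two runs agree up to some step. They then share the same $W$, the same functions $g_j$, and the same past data in every copy $j\ne i$.

If either run next makes a recorded update, its position and round force the other run to make it too. Otherwise, each run either makes the first available update on an edge other than $i-1$ and $i$, or leaves the loop. The conditions on those edges do not involve copy $i$, so the runs again agree.

When the loop ends, the message is in the record if $i=1$, and is computed from the shared values $E_1$ if $i>1$. The messages determine the means and queries. Induction completes the proof. ■

*Lemma 4:* For each $i\in[J]$, with probability at least $1-2e^{-L}$, the final function $g_i$ satisfies

$$Pg_i-\log Q_i(e^{g_i})\le\frac L\kappa\,(N_{i-1}+N_i+1).\tag{2}$$

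*Proof:* First let the means $\mu=(\mu_1,\dots,\mu_T)$ and a bounded function $g$ be deterministic. Applying Lemma 1 to $z\mapsto g(\mu+\sqrt Jz)$ gives $\mathbb E\exp\big(\kappa[Pg-\log Q_i(e^g)]\big)\le1$. By Markov's inequality, for every $\ell>0$,

$$\mathbb P\big(Pg-\log Q_i(e^g)>\ell/\kappa\big)\le e^{-\ell}.\tag{3}$$

Now condition on the errors of the other copies. By Lemma 3, each possible record specifies one deterministic pair $(\mu,g_i)$, to which (3) applies.

There are at most $2^J$ updates, so an entry of a record has at most $2^{J+2}Tk\le e^L/2$ possible values. For $i>1$, there are thus at most $(e^L/2)^N$ records with $N$ entries. Use (3) with $\ell=(N+1)L$ for each of them. The total failure probability is at most $\sum_{N\ge0}2^{-N}e^{-L}=2e^{-L}$.

For $i=1$, the messages multiply the number of records by at most $k^T\le e^{LT}$, and we take $\ell=(T+N+1)L$. ■

*Proof of Theorem 1:* Consider the potential

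$$\Psi=\sum_{j=1}^J2^j\log Q_j(e^{g_j}),$$

which starts at zero. By Hoeffding's lemma, adding $\eta\phi$ to $g_j$ increases $\log Q_j(e^{g_j})$ by at most $\eta E_j(\phi)+\eta^2/8$. An update on edge $j$ therefore changes $\Psi$ by at most

$$2^j\Big(2a\varsigma E_j(\phi)+\frac{a^2}2\Big)+2^{j+1}\Big(-a\varsigma E_{j+1}(\phi)+\frac{a^2}8\Big)\le2^j\Big(-2a^2+\frac{3a^2}4\Big)\le-2^ja^2.$$

So at the end of the run $\Psi\le-a^2W$, where $W=\sum_{j=1}^{J-1}2^jN_j$.

Every update preserves the identity $\sum_j2^jg_j=0$. Hence, when (2) holds for all $i$,

$$a^2W\le-\Psi=\sum_{i=1}^J2^i\big[Pg_i-\log Q_i(e^{g_i})\big]\le\frac{a^2}9\big(2T+3W+2^{J+1}-2\big).$$

Since $T\le2^{J-1}$, this gives $W<2^{J-1}$. It follows that every loop ended because all neighbors agreed, so that

$$|v_t(\phi)-E_J(\phi)|\le(J-1)a.\tag{4}$$

It also follows that edge $J-1$ was never updated. Thus $g_J=0$ throughout, $E_J(\phi)=Q_J\phi$, and the record of copy $J$ is empty.

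Given the errors of the other copies, the empty record specifies deterministic means and at most $Tk$ deterministic queries. Apply (3) to each function $g=2a\varsigma\phi$ with $\ell=L$. Except with probability $2Tke^{-L}$, Hoeffding's lemma then gives

$$2a\varsigma(P\phi-Q_J\phi)\le a^2/2+L/\kappa\le2a^2$$

for all these queries and both signs. So $|Q_J\phi-P\phi|\le a$, and (4) bounds the total error by $Ja=\alpha$. The failure probability is at most $(2J+2Tk)e^{-L}\le\delta$. ■

The case of a single data set is of independent interest.

*Corollary 1:* Let $m\ge2$ and let $\mu\in\mathbb R^p$ be unknown. With

$$N=\mathcal O\big(\alpha^{-2}\log^3m\,\log(m/(\alpha\delta))\big)$$

samples from $\mathcal N(\mu,I)$, one can estimate $\mathbb E\phi(\mu+Z)$ to within $\alpha$ for each of $m$ Borel queries $\phi:\mathbb R^p\to[0,1]$, with probability at least $1-\delta$. Each query may depend on $\mu$ and on the earlier answers.

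*Proof:* Use Theorem 1 with $T=m+1$, accuracy $\alpha/2$ and $k=\lceil1/\alpha\rceil+1$, and take $N=\lceil\beta^2\rceil$. Let $Y_1$ be $\sqrt N$ times the sample mean, and let the later observations be pure noise. For a query $\phi$, submit $y\mapsto\mathbb E\phi\big(y_1/\sqrt N+\sqrt{1-\beta^2/N}\,Z\big)$, whose mean under $P$ is $\mathbb E\phi(\mu+Z)$. Publish the value rounded to the nearest multiple of $\alpha$. ■

## VI. OPTIMISTIC ALGORITHM

We return to the bandit problem. Set $h=1/\lceil\max(T,S/r)\rceil$, and run Algorithm 1 with $p=n+1$, $\alpha=1/10$ and $k=4K/h$. With $V_t$ from Lemma 2 and $\beta$ from (1), define

$$s_t(x)=\beta\|x\|_{V_t^{-1}}.$$

Let $x\ne0$ and $b_s=x_s^\top V_t^{-1}x$, so that $\beta^2\sum_{s<t}b_s^2\le s_t(x)^2$. To *check* a Borel function $\psi:\mathbb R^{n+1}\to[0,1]$ at $x$, we submit the query

$$\phi(y_1,\dots,y_{t-1})=\mathbb E\,\psi\Big(\sum_{s<t}b_sy_s+\Big(s_t(x)^2-\beta^2\sum_{s<t}b_s^2\Big)^{1/2}Z\Big).\tag{5}$$

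The check *passes* if $v_t(\phi)\ge1/2$. Tests for $\mathcal G_t$ act on the last $n$ coordinates.

> **Algorithm 2: Optimism with replicate checks.** In round $t$:
>
> 1. Submit the following checks for all $u\in\mathcal U_t$ as one list.
>    - *Safety:* At each $x=ihu$ with $2\le i\le1/h$, let $\epsilon=\Delta_{\mathcal G_t}(s_t(x))+h$. Check an $(s_t(x),\epsilon)$-test for $\mathcal G_t$ if $\epsilon<1$, and check $\psi=0$ otherwise.
>    - *Reward:* For each $\tau\in h\mathbb Z\cap[-1,1]$, check at $u$ the indicator that the first coordinate is at least $\tau$.
> 2. Let $\gamma(u)\ge h$ be the largest $ih\le1$ such that the safety checks at $2hu,\dots,ihu$ all pass. Put $x(u)=\gamma(u)u$.
> 3. Let $\hat y(u)$ be the largest $\tau$ whose check passes, or $-1$ if none does.
> 4. Give the action $0$ the index $0$, and give $x(u)$ the index
> $$\gamma(u)\hat y(u)+s_t(x(u))+\Delta_{\mathcal G_t}\big(2s_t(x(u))\big).$$
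> 5. Play an action of largest index and pass $Y_t$ to Algorithm 1.

*Theorem 2:* Let Assumptions 1–4 hold, and put $H=4\beta^2\Lambda$. With probability at least $1-\delta$, every action of Algorithm 2 is safe and

$$R_T\le4+2\Lambda+2\sqrt{HT}+\sum_{i=1}^T\Delta\big(\sqrt{H/i}\big)=\tilde{\mathcal O}\big(\mathcal C_T+\sqrt{dT}\big).\tag{6}$$

The hidden factor is polylogarithmic in $T,K,S,1/r,1/\delta$. It has no other dependence on $n$ or $\mathfrak G$.

Note that the algorithm does not need to know $\mathfrak G$. To prove the theorem, we first show that each check behaves like a fixed-design test.

*Lemma 5:* With probability at least $1-\delta$, every check of a function $\psi$ at a point $x$ passes if $\mathbb E\psi(\Theta x+s_t(x)Z)\ge3/4$, and fails if this expectation is at most $1/4$.

*Proof:* Take the message $\omega_t$ to be the index of $x_t$ among the at most $K/h+1\le k$ grid actions. By Assumption 4, the messages determine the sets, the queries and the means $\mu_t=\Theta x_t$. Each round has at most $k$ queries, so Theorem 1 applies.

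Since $\sum_{s<t}b_sx_s=x-S^{-2}V_t^{-1}x$, the query (5) satisfies

$$P\phi=\mathbb E\psi\big(\Theta x-S^{-2}\Theta V_t^{-1}x+s_t(x)Z\big).$$

The bias term has norm at most $S^{-1}\|V_t^{-1}x\|\le\|x\|_{V_t^{-1}}$. Removing it changes the Gaussian law by at most $1/(2\beta)\le1/60$ in total variation. So $v_t(\phi)$ is within $1/10+1/60<1/4$ of the stated expectation. ■

*Lemma 6:* On the event of Lemma 5, the following hold for all $t$ and $u\in\mathcal U_t$.

1. The action $x(u)$ is safe.
2. If $\gamma\in[0,1]$ and $\gamma u$ is safe, then $\gamma-\gamma(u)\le\Delta_{\mathcal G_t}(2s_t(x(u)))+2h$.
3. $|\hat y(u)-\theta^\top u|\le s_t(u)+h$.

*Proof:* For 1), the action $hu$ is safe because $\|Ahu\|\le r$. If $(i-1)hu$ is safe, then $A(ihu)\in2\mathcal G_t$ by star-shapedness. A passed check at $ihu$ rules out $2\mathcal G_t\setminus\mathcal G_t$, so $ihu$ is safe too.

For 2), we may assume that $\gamma(u)<1$. The check at $\gamma'u$ then failed, where $\gamma'=\gamma(u)+h\le2\gamma(u)$. Its parameter satisfies $\epsilon\le\Delta_{\mathcal G_t}(2s_t(x(u)))+h$. If $\epsilon\ge1$, the claim is immediate. Otherwise $\gamma'Au\notin(1-\epsilon)\mathcal G_t$. Since $\gamma Au\in\mathcal G_t$, this forces $\gamma'>(1-\epsilon)\gamma\ge\gamma-\epsilon$.

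For 3), note that a standard normal variable exceeds $1$ with probability less than $1/4$. Thresholds $\tau\le\theta^\top u-s_t(u)$ therefore pass, and thresholds $\tau\ge\theta^\top u+s_t(u)$ fail. The claim follows because $|\theta^\top u|\le1$. ■

*Proof of Theorem 2:* Work on the event of Lemma 5. Safety is part 1) of Lemma 6.

If $x_t^\star=\gamma u$ has positive reward, parts 2) and 3) show that this reward is at most the index of $x(u)$ plus $3h$. Otherwise, it is at most the index of $0$. Applying part 3) to the chosen action gives

$$\theta^\top(x_t^\star-x_t)\le2s_t(x_t)+\Delta(2s_t(x_t))+4h.\tag{7}$$

The left side is also at most $2$.

Sort the rounds by decreasing $\|x_t\|_{V_t^{-1}}$. By Lemma 2, a round of rank $i>\Lambda$ has $\|x_t\|^2_{V_t^{-1}}\le\Lambda/i$, and hence $2s_t(x_t)\le\sqrt{H/i}$. Summing (7) over these rounds and using $h\le1/T$ proves the inequality in (6).

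It remains to bound the sum in (6). For $i\ge H$, let $N=\lfloor i/H\rfloor\ge i/(2H)$. Since $H\ge d$, we have $1\le N\le T/d$, so

$$\Delta\big(\sqrt{H/i}\big)\le\Delta(N^{-1/2})\le\frac{2H\mathcal C_T}{di}.$$

The sum is therefore at most $H+2(H/d)\,\mathcal C_T\log(eT)$. Finally, $H=\tilde{\mathcal O}(d)$ and $d\le\sqrt{dT}$. ■

## VII. LOWER BOUNDS

### A. A FIXED CONSTRAINT

*Theorem 3:* Let Assumptions 1–3 hold. Suppose that every $\mathcal G\in\mathfrak G$ lies in $\rho\mathbb B$ and that $S^2\ge d(1+16\rho^2)$. Consider the environments that use one fixed $\mathcal G\in\mathfrak G$ and choose their action sets in advance, with $K=1$. If a learner guarantees regret $R$ against them, then

$$R\ge(\mathcal C_T+\sqrt{dT})/62.$$

Under these conditions, Theorems 2 and 3 show that the minimax regret is $\tilde\Theta(\mathcal C_T+\sqrt{dT})$, both for a fixed constraint and for constraints chosen adaptively as in Assumption 4.

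*Proof:* Fix $\mathcal G$, an integer $N\le T/d$, and $0\le\epsilon<\Delta_{\mathcal G}(N^{-1/2})$. Form $d$ blocks of $N$ rounds. Block $i$ offers $\mathcal U_t=\{e_i\}$, and any remaining rounds offer only $0$. Let $\theta$ be the all-ones vector. The columns of $A$ will be $2\nu_1,\dots,2\nu_d$ with $\nu_i\in2\mathcal G$, which ensures $\|\Theta\|\le S$.

Suppose $\nu_1,\dots,\nu_{i-1}$ have been chosen. We turn the learner into a test with input $\nu+N^{-1/2}Z$. By sufficiency of the sample mean, this input can be converted into $N$ independent $\mathcal N(\nu,I)$ samples. Simulate the earlier blocks and then block $i$, and accept as soon as the learner plays $\gamma e_i$ with $\gamma\ge1/2$. For $\gamma<1/2$, generate the constraint measurement from the next sample $X$ as $2\gamma X+\sqrt{1-4\gamma^2}\,Z'$. This has the correct law for the column $2\nu$.

If $\nu\in2\mathcal G\setminus\mathcal G$, acceptance means an unsafe action, so it has probability at most $0.01$. Since no $(N^{-1/2},\epsilon)$-test exists, some $\nu_i\in(1-\epsilon)\mathcal G$ is rejected with probability greater than $1/4$. For this column, $\gamma=(1+\epsilon)/2$ is safe, so rejection costs regret at least $N\epsilon/2$ in block $i$.

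The expected number of such costly blocks is at least $d/4$. There are thus at least $d/8$ of them with probability at least $1/7$. On a safe run, every round has nonnegative regret, so $R\ge dN\epsilon/16$. Taking suprema gives $\mathcal C_T\le16R$.

For the second term, take $A=0$, $N=\lfloor T/d\rfloor$ and $\theta_i=\pm1/(2\sqrt N)$. Given the earlier signs, the two laws of the history through block $i$ have Kullback–Leibler divergence at most $1/2$, and hence total variation at most $1/2$. Consider the event that the scales $\gamma$ in this block sum to at least $N/2$. For the negative sign this event costs regret at least $\sqrt N/4$, and for the positive sign its complement does. So one sign makes the block costly with probability at least $1/4$. As before, $R\ge d\sqrt N/32$, which gives $\sqrt{dT}\le46R$. ■

### B. EXPOSED MEASUREMENTS

Call an environment *exposed* if it may also use $Y_1,\dots,Y_{t-1}$. For half-spaces, Theorem 2 gives regret $\tilde{\mathcal O}(\sqrt{dT})$. The next result shows that Assumption 4 is needed for this.

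*Theorem 4:* There are universal constants $c,C>0$ with the following property. Let Assumptions 1–3 hold with $n,d\ge2$, $K=1$, $S\ge5$ and $T\ge C(n+d)d$. Let $\mathfrak G$ be the half-spaces of Table 1. Any learner that guarantees regret $R$ against exposed environments has

$$R\ge c\sqrt{(n+d)\,dT}.$$

*Proof:* Let $d'=d-1$, $\theta=e_1$ and $A=\mathrm{diag}(4,B)$, where $B\in\mathbb R^{(n-1)\times d'}$ has independent $\mathcal N(0,d'/T)$ entries. For large $C$, the event $\|B\|\le1$ has probability at least $0.99$, and on it the instance is admissible.

In round $t$, offer the direction $(1,u_t)/\sqrt2$ and the half-space with normal $(1,c_t)/\sqrt2$, where $u_t$ and $c_t$ are unit vectors. Writing $b_t=c_t^\top Bu_t$, the scale $\gamma$ is safe exactly when $\gamma(4+b_t)\le2$.

In the *random environment*, the $u_t$ and $c_t$ are independent and uniform. Given the history before round $t$, Gaussian conjugacy gives $B=\bar B+G\Sigma^{1/2}$. Here $\bar B$ is the posterior mean, $G$ is a standard Gaussian matrix independent of the history, and

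$$\Sigma^{-1}=\frac T{d'}I+\frac12\sum_{s<t}\gamma_s^2u_su_s^\top,\qquad\operatorname{tr}\Sigma^{-1}\le\frac{3T}2.$$

The *trap environment* for round $t$ behaves identically before that round. It then computes $G$ and takes $(c_t,u_t)$ to be its top singular pair, with a random common sign. By rotational invariance, this pair is again uniform and independent of the history. The learner's view, up to and including $\gamma_t$, thus has the same law in both environments.

Put $\bar b_t=c_t^\top\bar Bu_t$. In the trap environment, Jensen's inequality gives

$$b_t-\bar b_t=\|G\|\,u_t^\top\Sigma^{1/2}u_t\ge\|G\|\,(u_t^\top\Sigma^{-1}u_t)^{-1/2}.$$

By Markov's inequality, $u_t^\top\Sigma^{-1}u_t\le150T/d'$ with probability at least $0.99$. Also, $\|G\|$ is at least the norm of any row or column, so $\|G\|\ge c_0\sqrt{n+d}$ with probability at least $0.99$ for a universal $c_0>0$. With probability at least $0.98$, therefore,

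$$b_t\ge\bar b_t+\tau,\qquad\tau:=c_0\sqrt{(n+d)d'/(150T)},$$

and $\tau\le1$ for large $C$. Averaged over $B$, the learner is safe with probability at least $0.98$. Hence

$$\mathbb P\big(\gamma_t(4+\bar b_t+\tau)\le2\big)\ge0.96.$$

This event depends only on the learner's view, so the bound also holds in the random environment. There, $b_t\le\bar b_t$ has conditional probability $1/2$ given that view. Each round thus satisfies $\gamma_t(4+b_t+\tau)\le2$ with probability at least $0.48$, and at least $T/4$ rounds do so with probability at least $0.3$.

When $\|B\|\le1$, the scale in such a round falls short of the optimal scale $2/(4+b_t)$ by at least $\tau/15$. The event that $\|B\|\le1$ and the learner's guarantee holds has probability at least $0.98$. It follows that $R\ge T\tau/(60\sqrt2)$. ■

*Remark 1:* For $n=2$, the $\tilde{\mathcal O}(d\sqrt T)$ rate of [1] is therefore optimal against exposed environments, even with a known reward and one direction per round.

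### C. EFFICIENT IMPLEMENTATIONS

For the unit ball with $d=1$ and $T=n$, Theorem 2 gives regret $\tilde{\mathcal O}(\sqrt T)$. We show that an efficient learner for general convex sets cannot come close. The learner reads its measurements to polynomially many bits.

*Theorem 5:* Fix $\zeta>0$. Consider instances with $d=1$, $T=n$, $\mathcal X_t=[0,1]$, $\theta=1$, $\|A\|\le1$, and a fixed convex set

$$\mathcal G=\{z\in\mathbb B:f(z)\le1\}\supseteq\tfrac12\mathbb B,$$

where $f$ is a sum of maxima of explicitly listed linear forms. Suppose a randomized polynomial-time learner is safe with probability $0.99$ on every such instance, and has $R_T\le T^{1-\zeta}$ with probability $0.99$ whenever $\mathcal G=\mathbb B$. Then $\mathsf{NP}\subseteq\mathsf{BPP}$.

The proof hides a satisfying assignment in parities that the noise erases, an idea from wiretap coding [26].

*Proof:* Take a 3-SAT formula with at most $m$ variables and at most $m$ clauses, where $m$ is large and every variable occurs. Represent each variable by a group of $q$ signs whose product is its value. Let $b\le mq$ be the total number of signs. For $z\in\mathbb R^b$, with $z_v\in\mathbb R^q$ the group of variable $v$, define

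$$F(z)=\sum_{\text{clauses }\mathcal K}\ \max_{(\sigma_v)_{v\in\mathcal K}}\ \sum_{v\in\mathcal K}\frac{\sigma_v^\top z_v}{\deg v}.$$

Here $\deg v$ counts the clauses containing $v$, and the maximum is over sign vectors whose products satisfy $\mathcal K$. Always $F(z)\le\|z\|_1$, with equality if the signs of $z$ encode a satisfying assignment.

If the formula is unsatisfiable, the signs of any $z$ violate some clause. The maximizer for that clause disagrees with them at some coordinate $i$. With $\epsilon=1/(bm)$, Cauchy–Schwarz gives

$$F(z)\le\|z\|_1-2|z_i|/m\le\sqrt{b-2/m}\,\|z\|\le(1-\epsilon)\sqrt b\,\|z\|.$$

Let $n=(bm^{\lceil2/\zeta\rceil})^2$. Choose $q=\Theta(\log m)$ large enough that $0.7^qn\le0.1$. For large $m$, we then have $\epsilon n>n^{1-\zeta}$. Divide $z\in\mathbb R^n$ into blocks $z^{(l)}$ of length $b$, and set

$$f(z)=\frac1{(1-\epsilon)\sqrt n}\sum_lF(z^{(l)}).$$

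This description has polynomial size. The set $\mathcal G$ contains $(1-\epsilon)\mathbb B$, and it equals $\mathbb B$ if the formula is unsatisfiable.

Simulate the learner with $A=\sigma/\sqrt n$, where $\sigma$ is uniform on $\{\pm1\}^n$. Declare the formula unsatisfiable if some action exceeds $1-\epsilon$.

If the formula is unsatisfiable, the optimal action is $1$. The regret bound then forces this declaration with probability at least $0.99$.

If the formula is satisfiable, compare with the experiment in which each block of $\sigma$ is an independent uniform encoding of one satisfying assignment. There $f(A)=1/(1-\epsilon)$, so the declaration requires an unsafe action and has probability at most $0.01$.

In both experiments, all $n$ measurements can be simulated from $\sigma+Z$, as in the proof of Theorem 3. The laws $\mathcal N(1,1)$ and $\mathcal N(-1,1)$ overlap in mass greater than $0.3$. Thus $\sigma+Z$ can in turn be simulated from a copy of $\sigma$ whose coordinates are erased independently with probability $0.3$. When every group contains an erasure, this copy has the same law in both experiments. The experiments therefore differ by at most $0.7^qn\le0.1$ in total variation, and the declaration has probability at most $0.11$.

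This decides 3-SAT with bounded error in polynomial time. ■

## VIII. CONCLUSION

With private Gaussian measurements, any fixed-design test can be used in an adaptive experiment at polylogarithmic cost. For safe linear bandits with finitely many directions per round and bounded star-shaped constraints, this makes adaptively chosen constraints no harder than the worst fixed one, up to logarithms. The conclusion fails if the measurements are exposed, and it cannot be achieved efficiently in general unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

Our proof uses Gaussian noise with known covariance, both to split observations and in Lemma 1. We do not know which other noise models admit a version of Theorem 1. It would also be useful to identify families of constraints for which the integrals in Algorithm 1 can be approximated efficiently.

## APPENDIX

### A. MARGINS IN TABLE 1

Write $X=\mu+sZ$. Each bound below is trivial when it is at least $1$.

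*Unions of convex sets.* If $\mu\in(1-\epsilon)\mathcal G$, convexity of the relevant piece gives $\mu+\epsilon\bar r\mathbb B_\infty\subseteq\mathcal G$, as in [1, Lemma 2]. Accept when $X+\frac{\epsilon\bar r}2\mathbb B_\infty\subseteq\mathcal G$. This test is correct whenever $s\|Z\|_\infty\le\epsilon\bar r/2$. Hence $\Delta(s)\le2s\sqrt{2\log(8n)}/\bar r$.

*Half-spaces.* Accepting when $c^\top X\le1-s$ gives $\Delta(s)\le2s$.

*Quadratic constraints.* Take the $M_i$ to be symmetric. The statistic $X^\top M_iX-s^2\operatorname{tr}M_i$ estimates $\mu^\top M_i\mu$ with error

$$2s\,\mu^\top M_iZ+s^2(Z^\top M_iZ-\operatorname{tr}M_i).$$

For $\mu\in2\mathcal G$, the Gaussian tail bound and the Hanson–Wright inequality [27] show that, with probability at least $3/4$, all $m$ errors have magnitude at most $\eta=\mathcal O((\rho s+\sqrt n\,s^2)\log(2m))$. Accept when every statistic is at most $1-\eta$. This is an $(s,2\eta)$-test. The unit ball is the case $m=1$, $M_1=I$.

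Substituting these bounds into Theorem 2 gives the third column. For the last two families, a common inscribed box must have $\bar r=\mathcal O(1/\sqrt n)$, which gives the fourth.

## REFERENCES

[1] S. Hutchinson, A. Zibaie, R. Pedarsani, and M. Alizadeh, "Optimistic algorithms for safe linear bandits under general constraints," *IEEE Open J. Control Syst.*, 2025, doi: 10.1109/OJCSYS.2025.3558118.

[2] S. Amani, M. Alizadeh, and C. Thrampoulidis, "Linear stochastic bandits under safety constraints," in *Proc. NeurIPS*, 2019.

[3] A. Moradipari, S. Amani, M. Alizadeh, and C. Thrampoulidis, "Safe linear Thompson sampling with side information," *IEEE Trans. Signal Process.*, vol. 69, 2021.

[4] A. Pacchiano, M. Ghavamzadeh, P. Bartlett, and H. Jiang, "Stochastic bandits with linear constraints," in *Proc. AISTATS*, 2021.

[5] A. Gangrade and V. Saligrama, "Constrained linear Thompson sampling," arXiv:2503.02043, 2025.

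[6] S. Hutchinson, B. Turan, and M. Alizadeh, "Directional optimism for safe linear bandits," in *Proc. AISTATS*, 2024.

[7] S. Hutchinson, B. Turan, and M. Alizadeh, "The impact of the geometric properties of the constraint set in safe optimization with bandit feedback," in *Proc. L4DC*, 2023.

[8] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *Proc. NeurIPS*, 2011.

[9] T. Lattimore, "A lower bound for linear and kernel regression with adaptive covariates," in *Proc. COLT*, 2023.

[10] P. Auer, "Using confidence bounds for exploitation-exploration trade-offs," *J. Mach. Learn. Res.*, vol. 3, 2002.

[11] W. Chu, L. Li, L. Reyzin, and R. Schapire, "Contextual bandits with linear payoff functions," in *Proc. AISTATS*, 2011.

[12] T. Jin, "Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets," arXiv:2609.15170, 2026.

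[13] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Preserving statistical validity in adaptive data analysis," in *Proc. STOC*, 2015.

[14] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman, "Algorithmic stability for adaptive data analysis," in *Proc. STOC*, 2016.

[15] M. Hardt and J. Ullman, "Preventing false discovery in interactive data analysis is hard," in *Proc. FOCS*, 2014.

[16] T. Steinke and J. Ullman, "Interactive fingerprinting codes and the hardness of preventing false discovery," in *Proc. COLT*, 2015.

[17] X. Lyu and K. Talwar, "Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis," arXiv:2412.14396, 2024.

[18] E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. P. Woodruff, H. Yu, and S. Zhou, "Adaptive data analysis and adversarial robustness on insertion-deletion streams," arXiv:2611.08699, 2026.

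[19] M. Hardt and G. N. Rothblum, "A multiplicative weights mechanism for privacy-preserving data analysis," in *Proc. FOCS*, 2010.

[20] J. S. Huh, "Efficient adaptive data analysis over dense data distributions," arXiv:2602.07732, 2026.

[21] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Generalization in adaptive data analysis and holdout reuse," in *Proc. NeurIPS*, 2015.

[22] J. Leiner, B. Duan, L. Wasserman, and A. Ramdas, "Data fission: Splitting a single data point," *J. Amer. Statist. Assoc.*, 2025.

[23] C. Borell, "Positivity improving operators and hypercontractivity," *Math. Z.*, vol. 180, 1982.

[24] E. Mossel, K. Oleszkiewicz, and A. Sen, "On reverse hypercontractivity," *Geom. Funct. Anal.*, vol. 23, 2013.

[25] Y. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[26] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, 1975.

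[27] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.
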